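# INAPPROXIMABILITY OF IP COLUMN GENERATION WITH GENERAL INTEGER COLUMNS UNDER THE INTEGER ROUND-UP PROPERTY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the unit cost master problem of IP column generation. Its columns are a down-closed set of general integer vectors with $m$ rows, given by the paths of an acyclic network, so pricing is a shortest path problem. Suppose that the rounded-up LP bound is known to equal the optimal value $z$ for every right hand side. For explicitly listed columns this gives a polynomial exact algorithm. We show that for generated columns it does not even give an asymptotic approximation scheme: there is a $\delta>0$ such that, for every $\epsilon>0$, finding a solution of value at most $(1+\delta)z+m^{1-\epsilon}$ is NP-hard.

If the hypothesis is made instead for the LP whose columns are bounded by the right hand side, any $\delta<1/4$ is hard, and the best polynomial approximation ratio is $\Theta(\log m)$ unless P = NP. Under this second hypothesis, improving on the greedy bound by a constant factor when $z=2$ also requires $2^{m^{\Omega(1)}}$ calls to a subproblem oracle, however the subproblems are modified by branching or cuts.

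Keywords: Integer Programming, Column Generation, Integer Rounding, Approximation

## 1 Introduction

Vanderbeck and Wolsey [20] gave an exact branch-and-price algorithm for master problems with general integer columns. Its bound at each node is the LP value rounded up. On all five of their standard cutting stock instances this bound equals the optimum at the root, so the tree serves only to find a solution. Such behaviour has motivated a long search for classes in which rounding is always exact, see Baum and Trotter [2], Marcotte [14] and Benchetrit [3]. We ask whether exact rounding, together with an easy subproblem, makes good solutions easy to find.

We consider the master problem

$$
(P)\qquad z(b)=\min\Big\{\sum_{q\in Q}\lambda_q:\ \sum_{q\in Q}q\lambda_q=b,\ \ \lambda_q\ge0\text{ and integer}\Big\},
$$

where $b\in Z^m_+$. The set $Q\subset Z^m_+$ is finite, contains the unit vectors, and is *down-closed*: if $q\in Q$ and $0\le q'\le q$ is integer, then $q'\in Q$. Cutting patterns are the standard example. Any solution that covers $b$ can be trimmed to one that meets $b$ exactly.

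Two relaxations are in common use. The ordinary LP relaxation has value $z_{LP}(b)$. The *proper* relaxation [18] keeps only the columns $q\le b$, and has value $\bar z_{LP}(b)$. The bounds $q\le b$ are also implicit in the subproblem formulation of [20, Proposition 2]. Clearly $z_{LP}\le\bar z_{LP}\le z$. We say that $Q$ has

- the *round-up property* if $z(b)=\lceil z_{LP}(b)\rceil$ for all $b\in Z^m_+$;
- the *proper round-up property* if $z(b)=\lceil\bar z_{LP}(b)\rceil$ for all $b\in Z^m_+$.

The first implies the second. It is equivalent to $Q$ being the set of integer points of an integral polytope with the integer decomposition property [2].

In several important cases exact rounding does lead to an algorithm. Orlin [19] showed this for every explicitly listed set of columns. Grötschel, Lovász and Schrijver [11] showed it for the stable sets of a perfect graph. Constructive decompositions are also known for matroids and totally unimodular systems, see [2, 9].

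Here we show that for general integer columns no such result holds, even approximately. Under the round-up property there is no asymptotic approximation scheme unless P = NP. Moreover the additive error $m$ of rounding up a basic solution cannot be reduced to $m^{1-\epsilon}$. Under the proper round-up property the logarithmic ratio of the generic covering algorithms is also best possible. In both cases the optimal value is computable in polynomial time for every right hand side.

The earlier negative results that we know make no such hypothesis. This includes the hardness of set covering [5, 6, 13], of packing common bases of two matroids [4], and of additive approximation for bin packing, recently shown together with unbounded gaps [15]. Feige and Jozeph [7] separate estimating an optimal value from finding a good solution, for specially constructed problems and linear programs. Their results do not concern the exactness of one master LP for all right hand sides, which is the hypothesis behind Orlin's algorithm.

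Section 2 fixes the input model and states the three theorems. Section 3 treats the round-up property and Section 4 the proper round-up property. Section 5 bounds the number of subproblems needed with arbitrary branching. We end with the limits of the results.

## 2 The Model and the Results

We write $|q|=\sum_i q_i$, and $\mathbf 1$ for a vector of 1's. The set $Q$ is given by a *network*. This is an acyclic digraph with a source and a sink, some of whose arcs carry a label "$q_i=v$". Every source-sink path contains exactly one label for each row $i$, and $Q$ is the set of vectors spelled by these paths.

Any separable function $\sum_i\psi_i(q_i)$ is then minimized over $Q$ by a shortest path computation. This covers ordinary pricing, bounds on the variables, and membership in $Q$. It also covers any number of branching constraints of [20] whose branching vectors have one positive component, the only kind needed in the experiments reported there.

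**Observation 1.** Both relaxations can be solved in polynomial time, with at most $m$ positive variables [11]. Without any hypothesis on $Q$ we obtain:

i) a solution of value at most $z_{LP}(b)+m$, by rounding up;

ii) a solution of value $O(\log m)\,\bar z_{LP}(b)$, by applying a covering algorithm [12] to the support of the proper LP solution;

iii) if $b=\mathbf 1$ and $z(b)=2$, a solution of value at most $\log_2m+1$, because each greedy step covers at least half of the remaining rows.

**Observation 2.** Under either property, a column $q\le b$ belongs to an optimal solution if and only if $\lceil\bar z_{LP}(b-q)\rceil=\lceil\bar z_{LP}(b)\rceil-1$. So a dive can check each of its steps in polynomial time. If the columns can be listed, this is essentially Orlin's algorithm.

In the theorems an algorithm has to meet its guarantee only when $Q$ has the stated property. It may behave arbitrarily on other inputs.

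**Theorem 1** *There is a constant $\delta>0$ such that the following holds for every $\epsilon>0$. Unless P = NP, no polynomial algorithm finds a solution of $(P)$ of value at most*
$$(1+\delta)\,z(b)+m^{1-\epsilon}$$
*for all $b$ and all networks with the round-up property. This remains true when all entries of the columns and of $b$ are bounded by a suitable absolute constant.*

**Theorem 2** *Let $\epsilon>0$. Unless P = NP, no polynomial algorithm achieves either of the following for all networks with the proper round-up property:*

*i) a solution of value at most $(1-\epsilon)\log_2m$ whenever $b=\mathbf 1$ and $z(b)=2$;*

*ii) a solution of value at most $(5/4-\epsilon)z(b)+m^{1-\epsilon}$ whenever $b=\mathbf 1$.*

*Part i) remains true under the further promise that, for all $b$, $z(b)\le\lceil z_{LP}(b)\rceil+1$, and $z(b)=\lceil z_{LP}(b)\rceil$ if $z_{LP}(b)>1$.*

For the last result $Q$ is not given by a network. A *subproblem oracle* receives an arbitrary function $\psi:Z^m_+\to R\cup\{+\infty\}$ and returns the lexicographically first minimizer of $\psi$ over $Q$. Any modification of the subproblem by branching constraints or cuts can be written into $\psi$.

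**Theorem 3** *For every $\epsilon\in(0,1)$ there is a $c>0$ such that the following holds. Consider a randomized algorithm with access to $Q$ only through a subproblem oracle. Suppose that, whenever $Q$ has the proper round-up property and $z(\mathbf 1)=2$, it finds with probability at least $2/3$ a solution for $b=\mathbf 1$ of value at most $(1-\epsilon)\log_2m$. Then for infinitely many $m$ it makes at least $2^{m^c}$ calls in the worst case on such instances.*

To prove Theorems 1 and 2 we map each instance of an NP-hard problem to a network and a right hand side. For a yes-instance, $Q$ has the required property and $z(b)$ has a known value. For a no-instance, $z(b)$ exceeds the value that the algorithm would then guarantee. Running the algorithm within its time bound and checking its output therefore decides the instance.

## 3 The Round-Up Property

We reduce from exact cover by 3-sets in which each element lies in exactly three sets, which is NP-complete [10]. Number the incidences between elements and sets $1,\dots,n$. The incidence graph is cubic and bipartite. So we can compute colours $c(j)\in\{1,2,3\}$ such that the three incidences of any element, and of any set, have different colours. Let

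$$
\begin{aligned}
A&=\{x\in\{0,1\}^n:\text{ each element has exactly one incidence with }x_j=1\},\\
B&=\{x\in\{0,1\}^n:\ x\text{ is constant on the incidences of each set}\}.
\end{aligned}
$$

An exact cover exists if and only if $\mathbf 1\in A+B$. The hulls of $A$ and $B$ are products of triangles and of segments respectively. Hence, for integer $\nu\ge0$, every integer point of $\nu\,\mathrm{conv}A$ is a sum of $\nu$ points of $A$, and similarly for $B$.

The construction has two stages. First we build vectors for which a single exact cover suffices to decompose all right hand sides. Then we make each failure to decompose cost a constant fraction of a column, without creating an integrality gap.

**Blocks.** A *block* is a tuple $(\kappa,t,x,w)$ with $\kappa\in\{0,1\}$, $t=(t_1,\dots,t_{n-1})\in\{0,1\}^{n-1}$ and $x,w\in Z^n$. It is marked left or right, and is of one of four kinds.

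- A *left key* has $\kappa=1$, $t=\mathbf 1$, $w=0$ and $x\in A$.
- A *right key* has $\kappa=0$, $t=0$, $w=0$ and $x\in B$.
- A *left chain* has $\kappa=0$ and satisfies (1) with $(t_0,t_n)=(1,0)$.
- A *right chain* has $\kappa=1$ and satisfies (1) with $(t_0,t_n)=(0,1)$.

Here
$$
0\le x_j+w_j\le2t_{j-1},\qquad 0\le x_j-w_j\le 2t_j\qquad j=1,\dots,n.\tag{1}
$$

Every block has $0\le x_j\le2$ and $-1\le w_j\le1$. A chain with $x_j+w_j$ odd must have $t_{j-1}=t_j=1$, a condition that the LP does not see. This is the familiar example of two lattice segments whose sum has a new lattice point at its centre.

**Observation 3.** Suppose a left block and a right block have totals $\kappa=1$, $t\le\mathbf 1$, $x=\mathbf 1$ and $w=0$. Then an exact cover exists.

Indeed, $\kappa=1$ means that both are keys or both are chains. Two keys give $\mathbf 1\in A+B$. With two chains, for each $j$ one of them has $x_j+w_j$ odd, and so has $t_{j-1}=t_j=1$. For $j=1$ this is the left chain. As the total $t$ is at most $\mathbf 1$, it is the left chain for every $j$. This contradicts $t_n=0$.

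We now describe all combinations of blocks with total weight $k$ on the left and $k'$ on the right. Let $\nu^+=\max(\nu,0)$ and $\nu^-=\max(-\nu,0)$. Consider the following system in $\nu$, $T=(T_0,\dots,T_n)$ and $X,W,a\in R^n$:

$$
\begin{gathered}
-k'\le\nu\le k,\qquad a\in\nu^+\mathrm{conv}A+\nu^-\mathrm{conv}B,\\
T_0=k-\nu^+,\qquad T_n=k'-\nu^-,\qquad T_j\le T_0+T_n\quad(0<j<n),\\
0\le X_j+W_j\le2T_{j-1},\qquad0\le X_j-W_j\le2T_j\quad(1\le j\le n).
\end{gathered}\tag{2}
$$

The *totals* of a solution of (2) are
$$\kappa=k'+\nu,\qquad t_j=T_j+\nu^+,\qquad x=X+a,\qquad w=W.$$

**Proposition 1** *i) Every nonnegative combination of blocks with weights $k$ and $k'$ has the totals of some solution of (2).*

*ii) If an exact cover exists and $k,k'$ are integer, then the totals of any integer solution of (2) are a sum of $k$ left and $k'$ right blocks.*

**Proof.** i) Let $n_L$ and $n_R$ be the weights on left and right keys. Put $\nu=n_L-n_R$ and $\mu=\min(n_L,n_R)$. Split off weight $\mu$ proportionally from the keys on each side. The remaining keys supply $a$ and the term $\nu^+$ in $t$.

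The chains contribute sums $T,X,W$ that satisfy the inequalities on $T,X,W$ in (2), with $T_0=k-n_L$ and $T_n=k'-n_R$. The two parts of weight $\mu$ add $\mu$ to each of $T_0,\dots,T_n$, add between $0$ and $2\mu$ to each $X_j$, and leave $W$ unchanged. The inequalities are preserved, and $T_0,T_n$ take the required values.

ii) Write $a$ as a sum of $|\nu|$ points, giving $\nu^+$ left keys or $\nu^-$ right keys. There remain $T_0$ left slots and $T_n$ right slots to fill. The numbers $U_j=X_j+W_j$ and $V_j=X_j-W_j$ have the same parity, and we call the index $j$ odd or even accordingly. If $j$ is odd, then $T_{j-1},T_j\ge1$.

Let $C_0$ be the set of left slots and $C_n$ the set of right slots. Suppose we can choose sets $C_j$ of $T_j$ slots, $0<j<n$, so that
$$C_{j-1}\cap C_j\neq\emptyset\quad\text{for every odd }j.\tag{3}$$
Then the slots can be filled with chains. Put $t_j=1$ exactly on $C_j$, and assign the values $u_j=x_j+w_j$ and $v_j=x_j-w_j$ as follows.

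- If $j$ is even, give $u_j=2$ to $U_j/2$ slots of $C_{j-1}$, and $v_j=2$ to $V_j/2$ slots of $C_j$.
- If $j$ is odd, give $u_j=v_j=1$ to one slot of $C_{j-1}\cap C_j$. Give $u_j=2$ to $(U_j-1)/2\le T_{j-1}-1$ other slots of $C_{j-1}$, and similarly for $v_j$.

All other values are zero. In each slot $u_j$ and $v_j$ have the same parity, so they define a chain.

It remains to arrange (3). If there are no slots there is nothing to do. Otherwise let $e$ be a left slot and $e'$ a right slot, taking an arbitrary slot if the side in question has none.

If some index $i$ is even, put $e$ in each nonempty $C_j$ with $j<i$, and $e'$ in each nonempty $C_j$ with $j\ge i$. Then (3) holds.

If all indices are odd and $T_i\ge2$ for some $0<i<n$, put $e$ in $C_j$ for $j\le i$, and $e'$ in $C_j$ for $j\ge i$. Again (3) holds.

In the remaining case all indices are odd, $T_j=1$ for $0<j<n$, and $T_0,T_n\ge1$. Fill $e$ and $e'$ with the two keys given by the exact cover. They have total $\kappa=1$, as two chains in these slots would. Subtract 1 from every $T_j$ and every $X_j$. Since $U_j$ and $V_j$ were odd, the inequalities on $T,X,W$ in (2) still hold. All indices are now even, so the other slots can be filled with chains. ∎

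**Rows and patches.** We turn each block into a nonnegative vector with $5n+3$ rows. There are two *anchor* rows. A left block has a 1 in the first and a 0 in the second, and a right block the reverse. The other rows form groups as follows.

| Group | Entries of a block |
|---|---|
| $G_1$ | $\kappa$ |
| $G_3$ | $1-t_j$ for $0<j<n$ |
| $G_4$ | $1+w_j$ for all $j$ |
| $G_5$ | $1-w_j$ for all $j$ |
| $G_{5+c}$, $c=1,2,3$ | $x_j$ for $c(j)=c$ |
| $G_{8+c}$, $c=1,2,3$ | $2-x_j$ for $c(j)=c$ |
| $G_{12}$ | one row, with entry $0$ |

A *patch of type $i$* is the incidence vector of $G_i$. There is no type 2.

Fix an integer demand vector $b\ge0$ on these rows, with anchor demands $k$ and $k'$. Let $S(b)$ be the set of $s\in R_+^{12}$ for which $b$ is covered by the sum of

- a nonnegative combination of blocks with weights $k,k'$ and total $\kappa=s_2$, and
- $s_i$ patches of type $i$, for each $i\ne2$.

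This is a nonempty polyhedron. We say that $s$ is *integrally realized* if it is integer and the combination of blocks can be taken integer. We shall weight the coordinates using a standard fact.

**Proposition 2** *For all $d$ and $M$ there is an integer $\Gamma\ge3$ with the following property. If $H$ is an integer matrix with entries in $[-M,M]$ and $\{s\in R^d_+:Hs\ge h\}$ is nonempty, then the lexicographic minimum of this set minimizes $\sum_i\Gamma^{d-i}s_i$ over it.*

**Proof.** Only finitely many cones can occur as the cone of feasible directions at a point of such a polyhedron. Fix a finite generating set for each. Choose $\Gamma$ so that every generator whose first nonzero component is positive has positive weighted sum. At the lexicographic minimum every nonzero feasible direction has a positive first nonzero component. So no feasible direction decreases the weighted sum. ∎

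**Proposition 3** *There is an absolute integer constant $\Gamma\ge3$ such that, with $\gamma_i=\Gamma^{12-i}$, the following holds whenever an exact cover exists. For every $b$, the lexicographic minimum $s^*$ of $S(b)$ is integrally realized, and it minimizes $\gamma s$ over $S(b)$.*

**Proof.** Put $\bar k=k+k'$ and $\nu=s_2-k'$. The covering conditions are that

$$
\begin{gathered}
s_2+s_1,\qquad \bar k-T_j-\nu^++s_3,\qquad \bar k+W_j+s_4,\qquad\bar k-W_j+s_5,\\
X_j+a_j+s_{5+c(j)},\qquad 2\bar k-X_j-a_j+s_{8+c(j)},\qquad s_{12}
\end{gathered}\tag{4}
$$

are at least the demands of the corresponding rows. The set $S(b)$ consists exactly of the $s\ge0$ for which (2) and (4) have a solution. One inclusion is Proposition 1 i). For the other, multiply a rational solution of (2), together with $k$ and $k'$, by a common denominator and apply Proposition 1 ii). The case of real $s$ follows by taking closures.

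*Integrality.* We minimize $s_1,s_2,\dots$ in turn. At each stage the rows of later groups impose no condition, as their patch variables can be arbitrarily large.

System (2) is solvable for every $s_2\in[0,\bar k]$. So if $\beta$ is the demand in $G_1$, then $s_1^*=(\beta-\bar k)^+$ and $s_2^*=\beta-s_1^*$. Thus $\nu$, $T_0$ and $T_n$ are integer.

Next, $s_3^*$ is the least nonnegative value for which the upper bounds that (4) puts on the $T_j$, $0<j<n$, are all nonnegative. It is integer. Raising such a $T_j$ only relaxes the conditions other than its two upper bounds. We may therefore set it to the smaller of these bounds, which is an integer.

The last line of (2) now allows exactly the values $W_j\in[-T_j,T_{j-1}]$. Hence $s_4^*$ and $s_5^*$ are integer, and they confine each $W_j$ to a nonempty interval with integer ends. The possible values of $X_j$ then form an interval. Its lower end is the minimum of $|W_j|$, and its upper end is the maximum of $\min(2T_{j-1}-W_j,\ 2T_j+W_j)$. Both functions have integer breakpoints, so these ends are integer. For an integer $X_j$ in the interval, the conditions on $W_j$ are integer bounds, so an integer $W_j$ exists.

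Eliminating $X_j$ from (4) leaves an integer lower bound on $s_{5+c(j)}+s_{8+c(j)}$, together with bounds $\underline a_j\le a_j\le\overline a_j$. Here
$$\underline a_j=\text{an integer}-s_{5+c(j)},\qquad\overline a_j=\text{an integer}+s_{8+c(j)},$$
and the lower bound just mentioned ensures $\underline a_j\le\overline a_j$.

- If $\nu\ge0$, a feasible $a$ exists exactly when $\overline a\ge0$ and, for the three incidences $J$ of each element, $\sum_{j\in J'}\underline a_j\le\nu\le\sum_{j\in J}\overline a_j$ for all $J'\subseteq J$.
- If $\nu\le0$, it exists exactly when $\overline a\ge0$, $\underline a_j\le|\nu|$ for all $j$, and $\underline a_j\le\overline a_{j'}$ for all incidences $j,j'$ of a common set.

By the choice of colours, each of these conditions says that a sum of distinct variables among $s_6,\dots,s_{11}$ is at least an integer. The lexicographic minimum of such a system is integer: each variable in turn takes the least nonnegative value that satisfies the conditions in which it is the last variable. With integer bounds $\underline a$ and $\overline a$ we can choose $a$ integer, then $X$, and then $W$. Finally $s_{12}^*$ is the demand in $G_{12}$. By Proposition 1 ii), $s^*$ is integrally realized.

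*Optimality.* Let $S^+$ and $S^-$ be the parts of $S(b)$ with $\nu\ge0$ and $\nu\le0$. On either part $\nu^+$ and $\nu^-$ are affine in $s_2$. The conditions on $a$ separate over triples of incidences, those of the elements on $S^+$ and those of the sets on $S^-$.

Apart from $s$, different triples share only the variables $T_j$, $0<j<n$. Each triple can be given its own copies of these, because two values of $T_j$ are reconciled by taking the larger. Thus $s\in S^\pm$ if and only if each of a family of linear systems is solvable. Each system has a bounded number of variables and constraints, and coefficients in $\{0,\pm1,\pm2\}$. The numbers $k$, $k'$ and $b$ occur only in its right hand side.

Fourier-Motzkin elimination now describes $S^+$ and $S^-$ by inequalities with integer coefficients bounded by an absolute constant $M$. Take $\Gamma$ from Proposition 2 with $d=12$. For any $s\in S(b)$, an initial part of the segment from $s^*$ to $s$ lies in $S^+$ or in $S^-$. That polyhedron has $s^*$ as its lexicographic minimum, so $\gamma s\ge\gamma s^*$. ∎

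**The columns.** Take $N$ disjoint copies of the $5n+3$ rows, each with its own blocks and patches, so that $m=N(5n+3)$. Give a patch of type $i$ the *size* $\gamma_i$, and put $\sigma=2\gamma_1$. Let $Q$ consist of the nonnegative integer vectors dominated by a vector of one of two kinds:

- *free*: a sum of patches, from any copies, of total size at most $\sigma$;
- *anchored*: one block, plus patches from any copies of total size at most $\gamma_2(1-\kappa)$, where $\kappa$ is that of the block.

An anchored vector with its anchor deleted is dominated by patches of total size at most
$$\gamma_1+2(\gamma_3+\dots+\gamma_{11})+\gamma_2\le\gamma_1+3\gamma_2\le\sigma.$$
So every column without an anchor is dominated by a free vector.

The set $Q$ is down-closed, contains the unit vectors, and has entries at most $\sigma+2$. It has a network of size polynomial in $N$ and $n$. A path visits the copies one at a time, starting with the copy of the block if there is one. It remembers the unused size and chooses one of a bounded number of patch combinations for each copy. A key is chosen triple by triple, and a chain index by index, remembering $t_{j-1}$. Each row receives any value from zero up to the resulting entry.

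**Proof of Theorem 1.** Let $b$ be any right hand side, with restriction $b^h$ and anchor demands $k_h,k'_h$ in copy $h$. Put $K=\sum_h(k_h+k_h')$.

Take any fractional solution of $(P)$. Its columns with an anchor have total weight exactly $K$. Let $f$ be the weight of the others. Choose a dominating anchored vector for each column with an anchor, and a dominating free vector for each of the others. Adding up gives points $s^h\in S(b^h)$. The anchored vectors have room for patches of total size $\gamma_2(K-\sum_hs_2^h)$, and patches of type 1 fit only in free vectors. Therefore
$$
\sum_h\gamma s^h\le\sigma f+\gamma_2K,\qquad\gamma_1\sum_hs_1^h\le\sigma f.\tag{5}
$$

*Suppose an exact cover exists.* Start from an optimal LP solution, so that $z_{LP}(b)=K+f$. Replace each $s^h$ by the lexicographic minimum of $S(b^h)$, and $f$ by $\lceil f\rceil$. By Proposition 3, (5) still holds. We obtain $K$ blocks and an integer collection of patches that together cover $b$.

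Pack the patches in order of decreasing size into the $K$ anchored vectors and $\lceil f\rceil$ free vectors. Those of type 1 fit by the second inequality of (5). When any later patch is considered, every unused capacity is a multiple of its size. By the first inequality of (5) some capacity remains, so the patch fits. Hence $z(b)\le K+\lceil f\rceil=\lceil z_{LP}(b)\rceil$, and $Q$ has the round-up property.

Now define $b^*$ by the following demands in every copy:

- 1 on both anchors and on the groups $G_1,G_3,G_6,G_7,G_8$;
- 2 on $G_4,G_5$;
- 3 on $G_9,G_{10},G_{11}$;
- $\gamma_2$ on $G_{12}$.

If an exact cover exists, the two keys meet these demands when the right key carries $\gamma_2$ patches of type 12. So $z(b^*)=2N$.

*Suppose no exact cover exists.* An integer solution for $b^*$ gives one left block, one right block and an integer point $s^h$ in each copy. We have $s^h_{12}\ge\gamma_2$ and $s_1^h+s_2^h\ge1$, so $\gamma s^h\ge2\gamma_2$. Equality requires $s^h_2=1$ and no patches other than those of type 12. The two blocks would then have the totals of Observation 3, which is impossible. Hence $\gamma s^h\ge2\gamma_2+1$ for all $h$, and (5) with $K=2N$ gives $f\ge N/\sigma$. Thus
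$$z(b^*)\ge2N+N/\sigma.$$

Take $\delta=1/(4\sigma)$. For fixed $\epsilon$, choose $N$ polynomial in $n$ and so large that $m^{1-\epsilon}<N/(2\sigma)$. Then $z(b^*)>(1+\delta)2N+m^{1-\epsilon}$, as required. ∎

## 4 The Proper Round-Up Property

We use the set covering reductions of Lund and Yannakakis [13] and Feige [6], with their partition systems replaced by arcs of an odd cycle. The new ingredient is the next proposition. It converts one suitable colouring of the rows into exact rounding for all right hand sides.

Fix an odd number $\ell=2r+1\ge3$, and let $I_j=\{j,j+1,\dots,j+r\}\subset Z_\ell$, the integers modulo $\ell$. Given a family $\mathcal F$ of sets of rows and an integer $\sigma\ge1$, define
$$
Q(\mathcal F,\sigma)=\{q\in Z^m_+:\ |q|\le\sigma,\text{ and the support of }q\text{ has at most one row or lies in a member of }\mathcal F\}.
$$

**Proposition 4** *Suppose the rows have a colouring $\chi$ with values in $Z_\ell$ such that $\chi^{-1}(I_j)\in\mathcal F$ for all $j$. Then for $Q(\mathcal F,\sigma)$ and every $b$,*
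$$z_{LP}(b)=|b|/\sigma,\qquad z(b)\le\max\{2,\lceil|b|/\sigma\rceil\},\qquad z(b)=\lceil\bar z_{LP}(b)\rceil.$$

**Proof.** The first statement holds because $\sigma$ times any unit vector is a column, and no column has a larger sum.

For the second, suppose first that $|b|>2\sigma$. As $I_0\cup I_r=Z_\ell$, one of these two arcs carries demand at least $\sigma$. Remove a column $q\le b$ with $|q|=\sigma$ supported on that arc, and use induction.

Now let $|b|\le2\sigma$. Call $j$ *heavy* if the colours $J_j=\{j,\dots,j+r-1\}$ carry demand more than $\sigma$. The sets $J_j$ and $J_{j+r+1}$ are disjoint, so $j$ and $j+r+1$ are not both heavy. The pairs $\{j,j+r+1\}$ form a cycle of odd length $\ell$, on which heavy and non-heavy indices cannot alternate. So there is a $j$ for which neither $j$ nor $j+r+1$ is heavy.

Put the demand of $J_j$ in one column and that of $J_{j+r+1}$ in another. The only remaining colour is $j+r$. Divide its demand between the two so that both sums stay at most $\sigma$. The two columns are supported on $I_j$ and $I_{j+r}$.

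The third statement follows from the first two when $|b|>\sigma$, and is clear when $b\in Q$. Otherwise $b\notin Q$ and $z(b)=2$. A combination of vectors $q\le b$ with total weight at most 1 can equal $b\neq0$ only if it uses $b$ itself. Hence $1<\bar z_{LP}(b)\le2$. ∎

We need two published results. The first is due to Naor, Schulman and Srinivasan [16]. For each fixed $p\ge2$ and all $k\le D$, there is a family of $(p/(p-1))^kk^{O(\log k)}\log D$ functions from a set of size $D$ to a set of size $p$ with the following property. For any distinct arguments $a_1,\dots,a_k$ and any values $j_1,\dots,j_k$, some function $f$ in the family has $f(a_i)\neq j_i$ for all $i$. The family can be constructed in time polynomial in $D$ and this size bound.

**Proposition 5** *Let $\Omega$ be a set of size $D\ge k$. There is a set $Y$ of even size at most $(2\ell/(\ell-1))^kk^{O(\log k)}\log^2D$, with colourings $\chi_a:Y\to Z_\ell$ for $a\in\Omega$, such that the following holds. Any union of at most $k$ sets $\chi_a^{-1}(I_j)$ with distinct $a$ misses at least $2k$ points of $Y$. The construction takes time polynomial in $D$ and the size bound.*

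**Proof.** Take the above families with values in $Z_\ell$ and in $\{0,1\}$. Let $Y$ consist of $2k$ copies of each pair $(f,g)$, one function from each family, and put $\chi_a(f,g)=f(a)+r\,g(a)$.

Given pairs $(a_i,j_i)$ with distinct $a_i$, choose $f$ with $f(a_i)\ne j_i$ for all $i$. The arc $I_j$ contains both $v$ and $v+r$ only when $v=j$. So for each $i$ at least one value of $g(a_i)$ puts the colour outside $I_{j_i}$. Some $g$ in the second family takes all these values. ∎

The second result concerns *label cover*. An instance of size $n$ has a bipartite multigraph with edge set $E$ and an alphabet $\Sigma$, with $|E|,|\Sigma|\le n$. Each edge has a map $\pi_e:\Sigma\to\Sigma\cup\{\bot\}$. A labelling of the vertices by $\Sigma$ satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. Dinur and Steurer [5] prove that it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\eta=(\log n)^{-3}$ can.

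**Proof of Theorem 2.** Let $\Omega=(\Sigma\cup\{\bot\})^\ell$, and let $Y$ carry colourings $\chi_a$ for $a\in\Omega$, to be specified below. The rows are the pairs $(\mathbf e,y)$ with $\mathbf e=(e_0,\dots,e_{\ell-1})\in E^\ell$ and $y\in Y$.

The *$j$-view* of $\mathbf e$ lists the right end of $e_j$ and the left ends of the other edges. A *$j$-strategy* assigns an answer in $\Sigma^\ell$ to each $j$-view. It determines a word $a(\mathbf e)\in\Omega$ for each $\mathbf e$: keep entry $j$ of the answer, and apply $\pi_{e_i}$ to entry $i$ for $i\neq j$. The set of rows of the strategy is
$$\{(\mathbf e,y):\ \chi_{a(\mathbf e)}(y)\in I_j\}.$$

Let $\mathcal F$ contain these sets for all $j$ and all $j$-strategies. Let $\sigma$ be half the number of rows, and put $Q=Q(\mathcal F,\sigma)$. This set has a network of polynomial size. A path chooses $j$ and runs through the $j$-views. For each view it chooses an answer and then the entries of the rows having that view, remembering the running sum. Columns supported on one row are added separately.

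If a labelling satisfies all edges, the $\ell$ strategies that answer with this labelling determine the same word $a(\mathbf e)$ for every $\mathbf e$. Proposition 4 applies with $\chi(\mathbf e,y)=\chi_{a(\mathbf e)}(y)$. So $Q$ has the proper round-up property and the further properties stated in the theorem, and $z(\mathbf 1)=2$.

In a no-instance, an $i$-strategy and a $j$-strategy with $i\ne j$ determine the same word for at most a fraction $\eta$ of the tuples $\mathbf e$. To see this, fix all edges except $e_j$. Entry $j$ of the first strategy's answer then depends only on the left end of $e_j$, and entry $j$ of the second only on its right end. This defines a labelling, and equality of the words implies that it satisfies $e_j$.

i) Take $k=\lceil C\log_2n\rceil$ for a constant $C$, and take $Y$ from Proposition 5, padding $\Omega$ if necessary. Consider any $k$ columns in a no-instance. Each is supported on one row or within the set of a strategy.

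For large $n$ we have $k^2\eta<1$. So there is a tuple $\mathbf e$ at which any two of these strategies with different indices have different words. At this tuple each word occurs with only one index $j$. By Proposition 5 the strategies miss at least $2k$ rows $(\mathbf e,y)$, and the single-row columns cannot cover them all. Hence $z(\mathbf 1)>k$.

The number of rows is polynomial in $n$, and
$$\log_2m\le\ell\log_2n+k\log_2\frac{2\ell}{\ell-1}+o(\log n).$$
Choosing first $\ell$ and then $C$ large gives $k\ge(1-\epsilon)\log_2m$.

ii) Take $\ell$ prime and embed $\Omega$ in $Z_\ell^d$ with $d$ minimal. Let $Y$ consist of two copies of each affine function $y:Z_\ell^d\to Z_\ell$, and put $\chi_a(y)=y(a)$. For distinct words the two colours of a random $y$ are independent and uniform. Let $m_0=2\sigma$ be the resulting number of rows.

In a no-instance any two columns of $Q$ miss at least
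$$(1-\eta)(r/\ell)^2m_0-2$$
rows. Indeed two strategies miss a fraction $(r/\ell)^2$ of the rows of $\mathbf e$ if their words differ, and a fraction $r/\ell$ if both their words and their indices agree. The last term allows for single-row columns.

Take $N$ copies of the rows, and add one anchor row to each copy. The new columns are

- any column of $Q$ in one copy, together with a 1 on the anchor of that copy;
- any vector that is zero on the anchors and has sum at most $\sigma$.

This set is down-closed and has a network of polynomial size.

Consider a yes-instance and any right hand side. In copy $h$ let $d_h$ be the anchor demand and $b^h$ the remaining demand. Let $v_h$ be the largest total of $d_h$ columns of $Q$ whose sum is at most $b^h$. In the proper relaxation the anchored columns of copy $h$ have weight $d_h$, and they cover at most $v_h$ units of $b^h$. This is trivial for $d_h=0$. For $d_h=1$ it holds because each column used is at most $b^h$. For $d_h\ge2$ it holds because $v_h=\min(|b^h|,d_h\sigma)$ by Proposition 4. Consequently
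$$\bar z_{LP}\ge\sum_hd_h+\frac1\sigma\sum_h(|b^h|-v_h).$$
An integer solution attains the ceiling of this bound, since the uncovered units can be divided arbitrarily among columns without anchors. So the proper round-up property holds, and $z(\mathbf 1)=2N$.

In a no-instance, each copy has two anchored columns, and every other column covers at most $m_0/2$ of the rows they miss. Thus
$$z(\mathbf 1)\ge2N\big(1+(1-\eta)(r/\ell)^2-2/m_0\big).$$
For large $\ell$ and $n$ the bracket exceeds $5/4-\epsilon/2$. Choosing $N$ polynomial in $n$ with $m^{1-\epsilon}\le\epsilon N$ completes the proof. ∎

## 5 Arbitrary Branching and Cutting

Theorem 3 follows by combining Proposition 4 with the communication argument that Nisan [17] used for set covering. In the disjointness problem, $\ell$ players hold sets $X_j\subseteq\{1,\dots,D\}$, $j\in Z_\ell$. The sets are either pairwise disjoint or have a common element. For fixed $\ell$, any randomized protocol that distinguishes these cases with error at most $1/3$ must broadcast $\Omega(D)$ bits [1].

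**Proof of Theorem 3.** Choose $\ell$ and $\beta>0$ so that
$$(1-\epsilon)\Big(\log_2\frac{2\ell}{\ell-1}+2\beta\Big)<1.$$
For large $k$ put $D=2^{\lceil2^{\beta k}\rceil}$, and take as rows the set $Y$ of Proposition 5 with $\Omega=\{1,\dots,D\}$. Then
$$k\ge(1-\epsilon)\log_2m,\qquad\log_2D\ge m^{\beta(1-\epsilon)}.$$

Player $j$ knows the family $\mathcal F_j=\{\chi_a^{-1}(I_j):a\in X_j\}$. Let $Q=\bigcup_jQ(\mathcal F_j,m/2)$. If the $X_j$ have a common element, Proposition 4 shows that $Q$ has the proper round-up property and that $z(\mathbf 1)=2$. If they are pairwise disjoint, each $a$ occurs with only one index $j$, and Proposition 5 gives $z(\mathbf 1)>k$.

Suppose the algorithm makes at most $R$ calls on instances of the first kind. The players simulate it with shared randomness, stopping if it exceeds $R$ calls. To answer a call, each player broadcasts the first minimizer of $\psi$ over his own part of $Q$. This takes $O(m\log m)$ bits in all.

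If the algorithm returns at most $k$ vectors that sum to $\mathbf 1$, the players verify with $O(k)$ further bits that these are columns. They declare a common element exactly when the verification succeeds. The protocol never errs on disjoint sets, and errs with probability at most $1/3$ otherwise. Hence $R=\Omega(D/(m\log m))$, and any $c<\beta(1-\epsilon)$ will do. ∎

## 6 Further Remarks

In the instances above, the rounded bound of the relevant relaxation is exact at the root and after every step of a dive. Stronger root bounds and faster convergence of column generation therefore cannot remove the difficulty, which lies entirely in finding columns that fit together. Any general efficient method for this task must use more than integer rounding and a tractable subproblem, unless P = NP.

The results have three limits. First, both constructions use general integer columns. We do not prove the same bounds for 0-1 columns.

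Second, the logarithmic bound is proved for the proper relaxation. For the ordinary relaxation the instances of Theorem 2 i) round exactly except when $z_{LP}(b)\le1$. Equivalently, they round exactly for all $b$ once the cardinality constraint $\sum_q\lambda_q\ge2$ allowed in [20] is added to the master. Under the full round-up property we obtain only the ratio $1+\delta$ of Theorem 1, with a very small $\delta$ that we have not computed. Whether that property allows some constant ratio remains open.

Third, our networks are not knapsack networks. For one-dimensional cutting stock a logarithmic additive error is achievable in randomized polynomial time [8]. Theorem 1 shows that such a guarantee has to rely on the structure of the knapsack constraint, and would not follow from a theorem on the integrality gap alone.
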